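# Conditioning Threshold and Minimax Rate of the Monte Carlo Sampling and Penalty Method for Stochastic Programs with Linear Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis by Lin and Fukushima of their sampling and penalty method gives no rate, and it assumes that limits of stationary points are feasible. For affine constraints, we determine how well conditioned the random matrix $M(\omega)$ must be to remove both limitations. Let its entries lie in a function space of dimension $r\ge2$ containing the constants, and let $\|M(\omega)-I\|\le\theta$, with $\theta$ bounded away from one. Suppose that the cost and the upper-level set are convex, the data are Lipschitz, the distribution is comparable to Lebesgue measure in dimension $l\ge2$, and there are at least $r(r+1)/2$ complementarity constraints. Then the minimax error in estimating the optimal value from $k$ samples has exact order $1/(1+k^{1/l}(1-\theta\sqrt r)_+)$, and the method attains it with large penalty parameters. Independently of these additional assumptions, feasibility of all limits of stationary points is guaranteed precisely when $\theta\sqrt r\le1$. We also construct examples of arbitrarily slow convergence at this threshold and of exponentially small convergence exponents beyond it. All lower bounds use symmetric positive definite matrices.

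**Key words.** Complementarity constraints, here-and-now, recourse, Monte Carlo sampling, penalty method, minimax lower bound, optimal design.

## 1 Introduction

In a here-and-now stochastic program with complementarity constraints, one decision must serve for every realization of the data, and a recourse variable absorbs the resulting violations [7–9]. Lin and Fukushima [9] studied the model

$$\begin{aligned}\min\quad&\mathbb E[f(x,y,\omega)+\sigma\|z(\omega)\|^2]\\ \text{s.t.}\quad&x\in X,\quad 0\le y\perp F(x,y,\omega)+z(\omega)\ge0,\quad z(\omega)\ge0\quad\text{a.s.},\end{aligned}\tag{1.1}$$

where $x\in\Re^n$, $y\in\Re^m$ and $\sigma>0$. Put $u:=\max\{-F,0\}$ and $v:=\max\{F,0\}$, and let $\circ$ be the componentwise product. They reduced (1.1) to

$$\begin{aligned}\min\quad&\Phi(x,y):=\mathbb E[f(x,y,\omega)+\sigma\|u(x,y,\omega)\|^2]\\ \text{s.t.}\quad&x\in X,\quad y\ge0,\quad y\circ F(x,y,\omega)\le0\quad\text{a.s.}\end{aligned}\tag{1.2}$$

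Their method draws independent samples $\omega_1,\omega_2,\dots$ and solves

$$\min_{x\in X,\ y\ge0}\quad\Phi_k(x,y)+\frac{\rho_k}{k}\sum_{\ell=1}^k\|y\circ v(x,y,\omega_\ell)\|^2,\tag{1.3}$$

where $\Phi_k$ is the sample average corresponding to $\Phi$ and $\rho_k>0$. We consider the affine case

$$F(x,y,\omega)=N(\omega)x+M(\omega)y+q(\omega).$$

In [9], the assumption that $\mathbb E[M(\omega)]$ is an $R_0$-matrix is used to obtain bounded solutions of (1.3), whose accumulation points solve (1.2) when $\rho_k\to\infty$. No rate is given, and the theorem on stationary points assumes that the limit is feasible. We ask how much more must be required of $M$ to obtain a rate and to dispense with that assumption.

**Definition 1.1** *Let $V$ be a space of continuous functions on the sample space $\Omega$ that contains the constants and has dimension $r\ge2$. For $0\le\theta<1$, let $\mathcal M(V,\theta)$ be the class of square matrix functions with entries in $V$ such that $\|M(\omega)-I\|\le\theta$ for all $\omega$.*

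If $M$ is affine in $l$ random parameters, we may take $r=l+1$. Symmetric matrices with spectra in a common interval $[\mu,\kappa\mu]$, $\mu>0$, correspond to $\theta=(\kappa-1)/(\kappa+1)$ after rescaling $F$, $\sigma$ and $\rho_k$.

The answer depends on $V$ only through its dimension. The threshold is

$$\theta\sqrt r=1,\qquad\text{that is,}\qquad\kappa=\frac{\sqrt r+1}{\sqrt r-1}.$$

Our results are the following.

- Under the convexity and regularity assumptions of Section 4.1, with $l\ge2$ and $m\ge r(r+1)/2$, the best worst-case error of any estimator of the optimal value has order $1/(1+k^{1/l}(1-\theta\sqrt r)_+)$. The constants are uniform across the threshold. Problem (1.3) attains this order when $\rho_k\ge k^{1+4/l}$ (Theorem 4.1).
- At the threshold, if $\Omega$ is connected and $V$ consists of Lipschitz functions, the method can be arbitrarily slow on a fixed instance with Lipschitz data. No algorithm can guarantee even constant accuracy from finitely many adaptively chosen scenarios (Theorem 4.2).
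- Let $\omega$ be uniform on a disc, $F$ affine in $\omega$, $X$ convex and $f$ convex quadratic. For $\kappa<2+\sqrt3$, the mean error with $\rho_k\ge k^3$ is $O(k^{-1/2})$. For each $\kappa>2+\sqrt3$, there are instances with $m=40,48,\dots$ whose error is eventually at least $\frac12k^{-2^{3-m/8}}$, for all penalty parameters (Theorem 4.3).
- When $\rho_k\to\infty$, accumulation points of stationary points are almost surely feasible throughout $\mathcal M(V,\theta)$ if and only if $\theta\sqrt r\le1$ (Theorem 4.4).

Lin [7] applied the method to stochastic complementarity problems. Liu, Xu and Ye [10] analyzed a penalized sampling scheme for a different one-stage model. Geiersbach and Milz [3] treat general almost sure constraints, and their consistency results for KKT points use a constraint qualification. The closest error estimates are those of Still [12] for discretized semi-infinite programs and of Mohajerin Esfahani, Sutter and Lygeros [11] for scenario programs. These rely on a constraint qualification or a Slater point, whereas our assumptions involve neither.

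Error bounds for the related vertical linear complementarity problem are known under the row $\mathcal W$-property, with checkable criteria of diagonal dominance type [17, 18]. They concern finitely many matrices, and positive definiteness alone does not imply that property [16]. The value $3+2\sqrt2$ of our threshold for $r=2$ appears in Strang's theorem on the positivity of $AB+BA$ [13].

Our main tool is the theorem of Kiefer and Wolfowitz [5]. Its use here parallels the fact that the identity of every $r$-dimensional normed space has $2$-summing norm $\sqrt r$ [2]. We also use Le Cam's two-point argument [6], Helly's theorem as in [1], and the repeated squaring in Sturm's example [14]. To our knowledge, the threshold for (1.2) and the minimax rate are new.

Throughout, the compact set $\Omega\subset\Re^l$ is the support of the distribution $p$. The set $X$ is nonempty and compact, with $n=0$ allowed, and $N,M,q,f,\nabla_{(x,y)}f$ are continuous. Hence a feasible point of (1.2) satisfies the constraints for every $\omega\in\Omega$. We write $\mathcal E$ for the feasible set of (1.2), and $\mathrm{val}$ and $\mathrm{val}_k$ for the optimal values of (1.2) and (1.3). Norms are Euclidean or spectral, $t_+:=\max\{t,0\}$, and maxima and minima of vectors are componentwise.

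## 2 Error Bounds

Different rows of $F$ may have different worst scenarios. The following form of the Kiefer–Wolfowitz theorem [5] limits the effect of this. Its proof is recalled in the appendix.

**Lemma 2.1** *There are points $a_1,\dots,a_s\in\Omega$ with $s\le r(r+1)/2$, positive weights $\pi_j$ with sum one, and a basis $\varphi=(\varphi_1,\dots,\varphi_r)^T$ of $V$ such that*

$$\sum_{j=1}^s\pi_j\varphi(a_j)\varphi(a_j)^T=I,\qquad\|\varphi(\omega)\|^2\le r\quad(\omega\in\Omega),\qquad\|\varphi(a_j)\|^2=r.$$

Fix these objects and put $K(\omega,\omega'):=\varphi(\omega)^T\varphi(\omega')$. Every $\psi\in V$ satisfies $\psi(\omega)=\sum_j\pi_jK(a_j,\omega)\psi(a_j)$. Taking $\psi=1$ and $\psi=K(\cdot,\omega)$ gives

$$\sum_j\pi_jK(a_j,\omega)=1,\qquad\sum_j\pi_jK(a_j,\omega)^2=K(\omega,\omega)\le r.\tag{2.1}$$

**Lemma 2.2** *If $M\in\mathcal M(V,\theta)$, then for every $w\in\Re^m$,*

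$$\sum_{i=1}^m\max_{\omega\in\Omega}\big((M(\omega)-I)w\big)_i^2\le r\theta^2\|w\|^2.$$

**Proof.** By (2.1) and the Cauchy–Schwarz inequality, $\max_\omega\psi(\omega)^2\le r\sum_j\pi_j\psi(a_j)^2$ for $\psi\in V$. Apply this to each component of $(M(\cdot)-I)w$. The sum is at most $r\sum_j\pi_j\|(M(a_j)-I)w\|^2\le r\theta^2\|w\|^2$. ∎

**Theorem 2.1** *Let $M\in\mathcal M(V,\theta)$ with $\theta\sqrt r<1$. Let $A\subseteq\Omega$ be nonempty and compact, $x\in X$ and $y\ge0$. Then there is $y'$ such that $0\le y'\le y$, $y'\circ F(x,y',a)\le0$ for all $a\in A$, and*

$$\|y-y'\|\le\frac1{1-\theta\sqrt r}\,\Big\|\min\Big\{y,\ \max_{a\in A}v(x,y,a)\Big\}\Big\|.\tag{2.2}$$

**Proof.** Put $G(w):=\max_{a\in A}F(x,w,a)$. By Lemma 2.2, the map $w\mapsto w-G(w)$ is Lipschitz with constant $\theta\sqrt r$. The same is true of

$$T(w):=\min\{y,\ (w-G(w))_+\}.$$

Let $y'$ be the fixed point of $T$. Then $0\le y'\le y$. If $y_i'>0$, we have $y_i'\le y_i'-G_i(y')$, so $G_i(y')\le0$. Finally,

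$$\|y-y'\|\le\|y-T(y)\|+\theta\sqrt r\,\|y-y'\|,$$

and $y-T(y)=\min\{y,G(y)_+\}$. This gives (2.2). ∎

## 3 Extremal Matrices

We now construct, for every space $V$, symmetric matrices for which these estimates are exact. Define $d,\zeta(\omega),b(\omega)\in\Re^s$ by

$$d_j:=\sqrt{\pi_j},\qquad\zeta_j(\omega):=\frac{d_jK(a_j,\omega)}r,\qquad b_j(\omega):=1-\frac{K(a_j,\omega)}r.$$

Then $d>0$, $\|d\|=1$, $0\le b_j\le2$ and $b_j(a_j)=0$. By (2.1),

$$d^T\zeta(\omega)=\frac1r,\qquad\|\zeta(\omega)\|^2\le\frac1r,\qquad\sum_j\pi_j\zeta(a_j)=\frac dr.\tag{3.1}$$

For $0\le\gamma<\sqrt r$, set

$$M_\gamma(\omega):=I+\gamma H(\omega),\qquad H(\omega):=\frac1rI-\zeta(\omega)d^T-d\,\zeta(\omega)^T.$$

Let $\hat M_\gamma$ be the matrix whose $j$th row is the $j$th row of $M_\gamma(a_j)$.

**Lemma 3.1** *The matrices $M_\gamma(\omega)$ are symmetric, $M_\gamma\in\mathcal M(V,\gamma/\sqrt r)$, and*

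$$M_\gamma(\omega)d=d-\gamma\zeta(\omega).\tag{3.2}$$

*In particular, $M_1(\omega)d=d\circ b(\omega)$. Moreover, $\hat M_\gamma$ is symmetric, $\hat M_\gamma d=(1-\gamma)d$, and $w^T\hat M_\gamma w\ge\|w\|^2$ whenever $w\perp d$.*

**Proof.** Clearly $H$ is symmetric with entries in $V$, and (3.2) follows from (3.1). Fix $\omega$ and write $\zeta=d/r+te$, where $e$ is a unit vector orthogonal to $d$. On the span of $d$ and $e$, the matrix $H$ is represented by

$$\begin{pmatrix}-1/r&-t\\-t&1/r\end{pmatrix},$$

whose eigenvalues are $\pm\|\zeta\|$. On the orthogonal complement it equals $I/r$. Hence $\|H\|\le1/\sqrt r$.

Let $U$ have rows $d_j\varphi(a_j)^T$. Since $U^TU=I$, the matrix $\Pi:=UU^T$ is an orthogonal projection. Its entries are $d_id_jK(a_i,a_j)$, so $\Pi d=d$ by (2.1). Using $\zeta_j(a_j)=d_j$, we find

$$\hat M_\gamma=I-\gamma dd^T+\frac\gamma r(I-\Pi).$$

The remaining assertions follow from this formula. ∎

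For example, if $V$ is the space of affine functions on $[0,1]$, we may take $a_1=0$ and $a_2=1$. Then

$$M_1(\omega)=\frac12\begin{pmatrix}1+2\omega&-1\\-1&3-2\omega\end{pmatrix}.$$

These matrices are positive definite, yet the first row at $\omega=0$ and the second row at $\omega=1$ cancel.

**Lemma 3.2** (i) *Let $y\circ\hat M_\gamma(y-d)\le0$. If $0\le\gamma<1$, then $d^Ty\le1$. If $\gamma=1$, then $y$ is a multiple of $d$.*

(ii) *Let $1<\gamma<\sqrt r$, $g\in\Re^s$ and $t\ge0$. If $M_\gamma(\omega)g+td\le0$ for all $\omega\in\Omega$, then $t=0$ and $g=0$.*

**Proof.** (i) Write $y=\tau d+w$ with $w\perp d$. Summing the inequalities and using Lemma 3.1 gives

$$(1-\gamma)\tau(\tau-1)+\|w\|^2\le0,$$

which implies both statements.

(ii) The hypothesis includes $\hat M_\gamma g+td\le0$. Multiplying by $d^T$ gives

$$(1-\gamma)d^Tg+t\le0.$$

Next, multiply the inequality at $a_j$ by $\pi_jd^T$ and sum over $j$. By (3.1) and (3.2),

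$$(1-\gamma/r)d^Tg+t\le0.$$

The two coefficients of $d^Tg$ have opposite signs, so $t=0$ and $d^Tg=0$. The nonpositive vector $\hat M_\gamma g$ is then orthogonal to $d>0$ and therefore vanishes. Since $g\perp d$, Lemma 3.1 gives $g=0$. ∎

**Theorem 3.1** *For every $V$ and every $\theta<1/\sqrt r$, the constant in (2.2) is the smallest possible, even for symmetric matrices of order $s$.*

**Proof.** Take $\gamma=\theta\sqrt r$, $A=\Omega$ and $F(y,\omega)=M_\gamma(\omega)(y-2d)+(1-\gamma)d$. Then $F_j(y,a_j)=(\hat M_\gamma(y-d))_j$, so all feasible points satisfy $d^Ty\le1$ by Lemma 3.2(i). The point $2d$ has distance at least one from them, while its residual in (2.2) has norm $1-\gamma$. ∎

## 4 Convergence Analysis

We use two standard facts. With probability one, sample averages of a continuous integrand converge uniformly on compact sets. Also, by Hoeffding's inequality and the Borel–Cantelli lemma, each fixed $(x,y)$ satisfies

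$$|\Phi_k(x,y)-\Phi(x,y)|\le k^{-1/3}\quad\text{for all large }k,\text{ with probability one}.\tag{4.1}$$

### 4.1 Limiting behavior of optimal values

For the first theorem, suppose that $X$ is convex, that the functions in $V$ are Lipschitz, and that there are $c_-,c_+>0$ with

$$c_-h^l\le p\{\omega:\|\omega-a\|\le h\}\le c_+h^l\qquad(a\in\Omega,\ 0<h\le\operatorname{diam}\Omega).\tag{4.2}$$

This holds for a density bounded above and away from zero on a convex body. Let $\mathcal P(\theta,L)$ consist of the instances satisfying the following conditions:

- $M\in\mathcal M(V,\theta)$;
- for every $x\in X$, the function $N(\cdot)x+q(\cdot)$ is $L$-Lipschitz and bounded in norm by $L$;
- $f(\cdot,\cdot,\omega)$ is convex, $|f(x,0,\omega)|\le L$, and $\|\nabla_{(x,y)}f(x,y,\omega)\|\le L(1+\|y\|)$ for $x\in X$, $y\ge0$ and $\omega\in\Omega$.

An *estimator* $T_k$ is a possibly randomized rule that receives $\omega_1,\dots,\omega_k$ and the functions $f(\cdot,\cdot,\omega_\ell)$ and $F(\cdot,\cdot,\omega_\ell)$. It may know $p$ and all parameters of the class. Put

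$$R_k(\theta):=\frac1{1+k^{1/l}(1-\theta\sqrt r)_+}.$$

**Theorem 4.1** *Under these assumptions, fix $\bar\theta<1$, $m\ge r(r+1)/2$ and a sufficiently large $L$. There are $c,C>0$, independent of $k$, $\theta$ and $\rho_k$, such that for all $k\ge1$, $0\le\theta\le\bar\theta$ and $\rho_k\ge k^{1+4/l}$,*

$$c\,R_k(\theta)\le\inf_{T_k}\sup_{\mathcal P(\theta,L)}\mathbb E|T_k-\mathrm{val}|\le\sup_{\mathcal P(\theta,L)}\mathbb E|\mathrm{val}_k-\mathrm{val}|\le C\big(k^{-1/2}+R_k(\theta)\big).$$

*For $l\ge2$, both middle quantities therefore have exact order $R_k(\theta)$. The lower bound remains true when $M$ is symmetric, $f$ is linear, and both are known to the estimator.*

**Proof.** (a) *Lower bound.* We may take $N=0$ and $m=s$. Further variables can be given the rows $F_i=y_i$, which force $y_i=0$ at no cost.

Let $h:=c_1k^{-1/l}$, where $0<c_1\le\min\{1,\operatorname{diam}\Omega\}$ and $sc_+c_1^l\le1/2$. By (4.2), with probability at least $1/2$ no sample lies within distance $h$ of any $a_j$. Set

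$$\delta:=\max\{h,\ 1-\theta\sqrt r\},\qquad\gamma:=1-\delta,\qquad t:=h/\delta.$$

Then $0\le\gamma<1$, $\gamma\le\theta\sqrt r$ and $c_1R_k(\theta)\le t\le1$. Consider the two instances with $f=-d^Ty$ and

$$\begin{aligned}F^0(y,\omega)&:=M_\gamma(\omega)\big(y-(1+t)d\big),\\ F_j^1(y,\omega)&:=F_j^0(y,\omega)+d_j\big(h-\|\omega-a_j\|\big)_+.\end{aligned}$$

Both lie in $\mathcal P(\theta,L)$ once $L$ exceeds a constant determined by $V$.

In the first instance, $(1+t)d$ is feasible and needs no recourse, so $\mathrm{val}\le-1-t$. In the second, the identity $h=t(1-\gamma)$ gives $F_j^1(y,a_j)=(\hat M_\gamma(y-d))_j$. Lemma 3.2(i) and the nonnegativity of the recourse cost then give $\mathrm{val}\ge-1$.

With probability at least $1/2$, the two instances produce identical observations. The two mean errors of any estimator thus sum to at least $t/2$, and one of them is at least $c_1R_k(\theta)/4$.

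(b) *A priori estimates.* Below, $C$ denotes constants that are uniform over $\mathcal P(\bar\theta,L)$. For $x\in X$ and $y\ge0$,

$$\sqrt m\,\|y\circ v\|\ge y^TF\ge(1-\bar\theta)\|y\|^2-L\|y\|.\tag{4.3}$$

Convexity of $f$ gives $\Phi_k(x,y)\ge\Phi_k(x,0)-L\|y\|-\sigma L^2$. Since $\rho_k\ge1$, comparison with $(x,0)$ shows that (1.3) has solutions. It also shows that these solutions, like $\mathcal E$, lie in a fixed set

$$Z:=X\times\{y\ge0:\|y\|\le C\}.$$

On $Z$, the integrand of $\Phi$ is bounded by $C$ and is $C$-Lipschitz in $(x,y)$. In particular,

$$|\mathrm{val}_k-\mathrm{val}|\le C.\tag{4.4}$$

For a uniformly bounded family that is uniformly Lipschitz in a bounded finite-dimensional parameter, the mean uniform sampling error is $O(k^{-1/2})$ [15, Example 19.7 and Corollary 19.35]. Thus $\Delta_k:=\max_Z|\Phi_k-\Phi|$ satisfies $\mathbb E\Delta_k\le Ck^{-1/2}$. The penalty vanishes on $\mathcal E$, so

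$$\mathrm{val}_k\le\mathrm{val}+\Delta_k.\tag{4.5}$$

If $\theta\sqrt r\ge1$, the upper bound follows from (4.4). Assume from now on that $\theta\sqrt r<1$.

(c) *Reduction to finitely many scenarios.* Fix $\epsilon>0$. For $S\subseteq\{1,\dots,m\}$, the set

$$Z_S:=\{(x,y)\in Z:\ y_i=0\ (i\notin S),\ \Phi(x,y)\le\mathrm{val}-\epsilon\}$$

is compact and convex. None of its points satisfies $F_i(x,y,\omega)\le0$ for all $i\in S$ and $\omega\in\Omega$. By Helly's theorem, at most $n+m+1$ of these inequalities are already inconsistent on $Z_S$.

Collect the corresponding scenarios, over all $S$, in a nonempty set $A$ with $|A|\le2^m(n+m+1)$. This set does not depend on the samples. Taking $S$ to be the support of $y$, we obtain

$$(x,y)\in Z,\quad y\circ F(x,y,a)\le0\ \ (a\in A)\quad\Longrightarrow\quad\Phi(x,y)>\mathrm{val}-\epsilon.\tag{4.6}$$

Let $h_k:=\max_{a\in A}\min_{\ell\le k}\|a-\omega_\ell\|$. By (4.2),

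$$\mathbb Eh_k\le|A|\int_0^\infty e^{-c_-k\tau^l}\,d\tau\le Ck^{-1/l}.$$

(d) *Upper bound.* Let $(x^k,y^k)$ solve (1.3). Comparison with $(x^k,0)$ bounds its penalty term by $C$. Hence, for all $i$ and $\ell\le k$,

$$\min\{y_i^k,\ v_i(x^k,y^k,\omega_\ell)\}\le(Ck/\rho_k)^{1/4}\le Ck^{-1/l}.$$

All norms on $V$ are equivalent, so $F(x,y,\cdot)$ is $C$-Lipschitz for $(x,y)\in Z$. Theorem 2.1 therefore supplies $y'$ such that $(x^k,y')$ satisfies the hypothesis of (4.6) and

$$\|y^k-y'\|\le\frac{C(k^{-1/l}+h_k)}{1-\theta\sqrt r}.$$

It follows that

$$\mathrm{val}_k\ge\Phi(x^k,y^k)-\Delta_k\ge\mathrm{val}-\epsilon-\frac{C(k^{-1/l}+h_k)}{1-\theta\sqrt r}-\Delta_k.$$

Combine this with (4.5), take expectations and let $\epsilon\downarrow0$. Together with (4.4), this gives

$$\mathbb E|\mathrm{val}_k-\mathrm{val}|\le C\Big(k^{-1/2}+\min\Big\{1,\frac{k^{-1/l}}{1-\theta\sqrt r}\Big\}\Big).$$

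The minimum is at most $2R_k(\theta)$. Finally, $R_k(\theta)\ge k^{-1/l}/2\ge k^{-1/2}/2$ when $l\ge2$. ∎

The instances in part (a) depend on $k$, and an algorithm free to choose its scenarios could distinguish them. At the threshold, both of these features can be removed. Condition (4.2) is not needed for this.

**Theorem 4.2** *Suppose that $\Omega$ is connected and the functions in $V$ are Lipschitz. Let $n=0$, $f=-d^Ty$ and $M=M_1\in\mathcal M(V,1/\sqrt r)$. Let $\mathcal Q$ be the set of $L$-Lipschitz functions $q$ bounded by $L$, where $L$ is sufficiently large.*

(i) *For every positive sequence $\epsilon_k\to0$, there is $q\in\mathcal Q$ with the following property. With probability one, for all large $k$, every $\rho_k>0$ and every solution $y^k$ of (1.3),*

$$\mathrm{val}-\mathrm{val}_k\ge\epsilon_k,\qquad\operatorname{dist}(y^k,\mathcal E)\ge\epsilon_k.$$

(ii) *Suppose that a randomized algorithm accesses $q$ by evaluating it at adaptively chosen scenarios, and stops almost surely for each $q\in\mathcal Q$. Then, for some $q\in\mathcal Q$, the probability that it estimates $\mathrm{val}$ with error less than $1/2$ is smaller than $2/3$.*

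**Proof.** Let $\chi:[0,2]\to[0,1]$ be nondecreasing, with $\chi(t)/t$ nonincreasing for $t>0$. Define

$$F_j^\chi(y,\omega):=\big(M_1(\omega)(y-d)\big)_j-d_jb_j(\omega)\chi(b_j(\omega)).$$

For $t<t'$ we have

$$0\le t'\chi(t')-t\chi(t)\le(t'^2-t^2)\chi(t')/t'\le2(t'-t).$$

Hence the constant terms of all the functions $F^\chi$ belong to $\mathcal Q$, for one $L$ determined by $V$.

By Lemma 3.2(i), every feasible point has the form $\tau d$ with $\tau\ge0$. By Lemma 3.1,

$$F_j^\chi(\tau d,\omega)=d_jb_j(\omega)\big(\tau-1-\chi(b_j(\omega))\big).\tag{4.7}$$

The function $b_1$ vanishes at $a_1$, and $\sum_j\pi_jb_1(a_j)=1-1/r>0$. Since $\Omega$ is connected, $b_1$ takes arbitrarily small positive values. Therefore

$$\lim_{t\downarrow0}\chi(t)=0\quad\Longrightarrow\quad\mathcal E=\{\tau d:0\le\tau\le1\}.\tag{4.8}$$

(i) Put $e_k:=\min\{1,\sqrt{\epsilon_k}+k^{-1/4}\}$. Choose $t_k>0$ such that

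$$p\{\omega:0<b_j(\omega)<t_k\text{ for some }j\}\le k^{-3},$$

and let $\chi(t):=\sup_ke_k\min\{1,t/t_k\}$. This function has the required monotonicity properties. Since $e_k\to0$, it also satisfies the hypothesis of (4.8).

By the Borel–Cantelli lemma, with probability one and for all large $k$, every number $b_j(\omega_\ell)$ with $\ell\le k$ is either zero or at least $t_k$. By (4.7), the penalty then vanishes at $(1+e_k)d$.

Each component of $u(\tau d,\omega)$ is nonincreasing in $\tau$. Thus $d$ minimizes both $\Phi$ and $\Phi_k$ on $\mathcal E$, and

$$\Phi_k(y^k)\le\mathrm{val}_k\le\Phi_k((1+e_k)d)\le\Phi_k(d)-e_k.$$

By (4.1), eventually $\mathrm{val}-\mathrm{val}_k\ge e_k-k^{-1/3}\ge\epsilon_k$. The functions $\Phi_k$ have a common Lipschitz constant $C$ on the set of points within distance one of $\mathcal E$. Hence $\operatorname{dist}(y^k,\mathcal E)\ge\min\{1,e_k/C\}\ge\epsilon_k$ for large $k$.

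(ii) For $\chi\equiv1$, the point $2d$ is feasible and needs no recourse, so $\mathrm{val}\le-2$. For $\chi_\delta(t):=\min\{1,t/\delta\}$, relation (4.8) gives $\mathrm{val}\ge-1$.

Run the algorithm on the first instance. Let $B_\delta$ be the event that it evaluates a scenario with $0<b_j(\omega)<\delta$ for some $j$. The run is almost surely finite, so $\Pr(B_\delta)\to0$ as $\delta\downarrow0$.

Outside $B_\delta$, the same random choices give the same output for $\chi_\delta$. That output cannot have error less than $1/2$ for both instances. The two success probabilities therefore sum to at most $1+\Pr(B_\delta)$, which is less than $4/3$ for small $\delta$. ∎

The preceding lower bounds use nonsmooth functions $q$. Beyond the threshold, slow convergence also occurs for affine data.

Let $p$ be uniform on the unit disc, and let $V$ be the space of affine functions, so that $r=3$. Lemma 2.1 holds with $s=3$, equally weighted and equally spaced points on the circle, and $\varphi(\omega)=(1,\sqrt2\,\omega^T)^T$. For $\theta<1/\sqrt3$ and $\rho_k\ge k^3$, Theorem 4.1 gives mean error $O(k^{-1/2})$. Its upper bound does not use the restriction on $m$.

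**Theorem 4.3** *In this setting, let $1/\sqrt3<\theta<1$ and let $J\ge5$ be an integer. There is an instance with $n=0$, $m=8J$, symmetric $M\in\mathcal M(V,\theta)$, affine $q$ and strongly convex quadratic $f$ such that, with probability one,*

$$\mathrm{val}-\mathrm{val}_k\ge\tfrac12\,k^{-2^{3-J}}$$

*for all large $k$ and every $\rho_k>0$.*

**Proof.** Write $\omega=(\alpha,\beta)$. For $w\in\Re^J$, define

$$c_i(w,\omega):=\alpha w_i+\beta(w_{i+1}-1)-1\quad(i<J),\qquad c_J(w,\omega):=w_J.$$

For $i<J$, the inequality $c_i\le0$ holds on the whole disc exactly when

$$w_i^2+(w_{i+1}-1)^2\le1.\tag{4.9}$$

By backward induction, $c(w,\cdot)\le0$ holds exactly when $w=0$. Let $D(\omega)$ be the Jacobian of $c$ with respect to $w$.

Let $\mathbf 1$ denote a vector of ones, and write $y=\mathbf 1+(w,t,g)$. Here $w,t\in\Re^J$, and $g$ consists of $2J$ blocks $g^{i,\pm}\in\Re^3$. Fix $\gamma\in(1,\theta\sqrt3)$, and define the corresponding blocks of $F$ by

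$$\begin{aligned}F^w&:=w+\eta D(\omega)^Tt-\mathbf 1,\\ F_i^t&:=t_i+\eta\,c_i(w,\omega)+\eta\,d^T(g^{i,+}-g^{i,-}),\\ F^{i,\pm}&:=M_\gamma(\omega)g^{i,\pm}\pm\eta t_id.\end{aligned}$$

The data are affine in $\omega$, and the matrix is symmetric. By Lemma 3.1, it belongs to $\mathcal M(V,\theta)$ for sufficiently small $\eta>0$.

The point $\mathbf 1$ is feasible. Conversely, a feasible point $y>0$ satisfies $F(y,\cdot)\le0$. For each $i$, one of $\pm t_i$ is nonnegative, so Lemma 3.2(ii) gives $t_i=0$ and then $g^{i,+}=g^{i,-}=0$. The rows $F^t$ now give $w=0$. Thus $\mathbf 1$ is an isolated point of $\mathcal E$, which is compact by (4.3).

Let $C_0$ be a Lipschitz constant of $\sigma\|u(\cdot,\omega)\|^2$ on $[0,2]^m$, valid for all $\omega$. Set

$$f(y):=\Lambda\|y-\mathbf 1\|^2-(1+C_0\sqrt J)\,w_1,$$

with $\Lambda>0$ so large that $\mathbf 1$ solves (1.2).

Define $w_J^k:=0$ and $w_i^k:=k^{-2^{i+2-J}}$ for $i<J$. For $i\le J-2$ we have $w_{i+1}^k=(w_i^k)^2\le1$, so (4.9) holds. Since $w_{J-1}^k=k^{-2}$, we also have $c_{J-1}(w^k,\omega)\le0$ whenever $1+\beta\ge k^{-2}$.

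The cap $\{1+\beta<k^{-2}\}$ has probability at most $k^{-3}$. With probability one, it therefore contains none of the first $k$ samples for all large $k$. The penalty then vanishes at $\mathbf 1+(w^k,0,0)$. Since $\|w^k\|\le\sqrt J\,w_1^k$, we obtain from (4.1)

$$\mathrm{val}_k\le\Phi_k(\mathbf 1)-w_1^k+\Lambda J(w_1^k)^2\le\mathrm{val}+k^{-1/3}-w_1^k+\Lambda J(w_1^k)^2.$$

The sequence $w_1^k=k^{-2^{3-J}}$ tends to zero and is at least $k^{-1/4}$. This proves the assertion. ∎

### 4.2 Limiting behavior of stationary points

Here we use only the standing assumptions of Section 1. Let $\Psi_k$ denote the objective of (1.3). We call $(x,y)$ with $x\in X$ *stationary* if

$$0\le y\perp\nabla_y\Psi_k(x,y)\ge0.$$

All KKT points and all local minimizers of (1.3) have this property.

**Theorem 4.4** *Let $\rho_k\to\infty$.*

(i) *If $M\in\mathcal M(V,\theta)$ and $\theta\sqrt r\le1$, then with probability one every accumulation point of every sequence of stationary points of (1.3) belongs to $\mathcal E$.*

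(ii) *If $1/\sqrt r<\theta<1$, there are a symmetric $M\in\mathcal M(V,\theta)$, a function $q$ with entries in $V$, and a closed ball $B$ disjoint from $\mathcal E$, with $n=0$, such that the following holds for every $f$. With probability one, (1.3) has a local minimizer in $B$ for all large $k$.*

**Proof.** (i) Let $(x,y)$ be stationary. Write $v_{i\ell}:=v_i(x,y,\omega_\ell)$ and

$$\lambda_i:=\frac{2\rho_k}k\sum_{\ell=1}^ky_i^2v_{i\ell},\qquad\xi_i:=\frac{2\rho_k}k\sum_{\ell=1}^ky_iv_{i\ell}^2.$$

Since $\lambda_i=0$ whenever $y_i=0$, stationarity gives

$$0=\lambda^T\nabla_y\Psi_k=\lambda^T\nabla_y\Phi_k+\lambda^T\xi+\frac{2\rho_k}k\sum_{i,\ell}y_i^2v_{i\ell}\big(M(\omega_\ell)\lambda\big)_i.$$

By Lemma 2.2, the last term is at least

$$\|\lambda\|^2-\sum_i\lambda_i\max_\omega\big|\big((M(\omega)-I)\lambda\big)_i\big|\ge(1-\theta\sqrt r)\|\lambda\|^2.$$

Therefore

$$(1-\theta\sqrt r)\|\lambda\|^2+\lambda^T\xi\le\|\nabla_y\Phi_k\|\,\|\lambda\|.\tag{4.10}$$

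Consider a subsequence of stationary points converging to $(x^*,y^*)$. Along it, the right side of (4.10) is $O(\rho_k)$. Drop the first term on the left, divide by $4\rho_k^2$, and use uniform convergence of sample averages. We obtain

$$\sum_i(y_i^*)^3\,\mathbb E[v_i(x^*,y^*,\omega)]\,\mathbb E[v_i(x^*,y^*,\omega)^2]=0.$$

Thus $v_i(x^*,y^*,\cdot)=0$ whenever $y_i^*>0$, so $(x^*,y^*)\in\mathcal E$.

(ii) Put $\gamma:=\theta\sqrt r$ and $F^t(y,\omega):=M_\gamma(\omega)(y-d)+td$. Let $B$ be a closed ball centered at $d$ and contained in the open positive orthant. Define

$$P^t(y):=\mathbb E\|y\circ F^t(y,\omega)_+\|^2.$$

By Lemma 3.2(ii), $d$ is the only zero of $P^0$ in $B$. By continuity, we can fix $t>0$ with

$$P^t(d)<\min_{\partial B}P^t.$$

For this $t$, Lemma 3.2(ii) shows that $B$ contains no feasible point.

With probability one, $\Psi_k/\rho_k\to P^t$ uniformly on $B$. For large $k$, every minimizer of $\Psi_k$ over $B$ is therefore an interior point of $B$, and hence a local minimizer of (1.3). ∎

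**Remark 4.1** When $\theta\sqrt r<1$, inequality (4.10) also bounds the multipliers $\lambda$. However, the limit need not admit a multiplier *function* as asserted in [9, Theorem 4.2].

Take $m=1$, $f=0$ and $F=y-1-\omega$, with $\omega$ uniform on $[0,1]$. The solutions of (1.3) converge to the optimal solution $y^*=1$, where the hypotheses of that theorem hold. The constraint is active only at $\omega=0$, so any multiplier function vanishes almost surely. Equation (2.7) of [9] then reads $0=-\sigma$. The multiplier in this example is a point mass. None of our theorems relies on that assertion of [9].

## 5 Conclusions

For affine complementarity constraints, the quantity $\theta\sqrt r$ determines how far the convergence theory of [9] can be strengthened. When it is below one, the constraints have a global error bound with best constant $1/(1-\theta\sqrt r)$. Under the assumptions of Theorem 4.1 with $l\ge2$, the method is then minimax optimal in order. When it equals one, limits of stationary points remain feasible, but convergence can be arbitrarily slow. When it exceeds one, even local minimizers can remain a fixed distance from the feasible set.

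We have not determined the best dependence of the constants in Theorem 4.1 on $m$ and $n$. For $l=1$, the two bounds in that theorem differ by the term $k^{-1/2}$.

**Appendix: Proof of Lemma 2.1.** The argument is classical [4, 5]. Choose a basis $\psi$ of $V$ with $\psi_1=1$, and let $\mathcal C$ be the convex hull of the matrices $\psi(\omega)\psi(\omega)^T$. This set is compact and lies in an affine space of dimension $r(r+1)/2-1$. It contains a positive definite matrix because the vectors $\psi(\omega)$ span $\Re^r$.

Let $W$ maximize the determinant on $\mathcal C$. By Carathéodory's theorem,

$$W=\sum_{j=1}^s\pi_j\psi(a_j)\psi(a_j)^T,$$

where $s\le r(r+1)/2$ and the weights are positive with sum one. The basis $\varphi:=W^{-1/2}\psi$ satisfies the first identity of the lemma.

The derivative of $\log\det$ at $W$ in the direction $\psi(\omega)\psi(\omega)^T-W$ is $\|\varphi(\omega)\|^2-r$, and it is nonpositive by maximality. Taking traces in the first identity gives $\sum_j\pi_j\|\varphi(a_j)\|^2=r$. Hence $\|\varphi(a_j)\|^2=r$ for every $j$. ∎
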